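# Three Measurements Can Prevent Strong Convergence of Proximal and Projection Approaches for Sparse Recovery in $L^2$

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies whether proximal approaches for sparse recovery, which converge weakly in Hilbert space, also converge in norm when the number of measurements is finite. We consider $L_1$-minimization and nonnegative recovery in $L^2[0,1]$. For every weakly convergent Fejér-type approach that depends continuously on its data, we construct a problem with three bounded sensing functions and an initial point from which the distance to the solution set asymptotically keeps at least 97% of its initial value. This covers iterative soft thresholding, alternating projections, Douglas–Rachford splitting, the primal-dual hybrid gradient method and, under explicit local parameter conditions, the distributed inertial neurodynamic approach of Zhao et al. on weight-balanced directed networks. With at most two measurements, alternating projections converge in norm on every feasible problem. So does iterative soft thresholding, if the sensing functions are bounded and a minimizer exists. Hence the conjecture of Bauschke and Borwein on alternating projections between the nonnegative cone and an affine subspace of finite codimension holds exactly for codimension at most two.**

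***Index Terms*—Alternating projections, distributed inertial neurodynamic approach, Fejér monotonicity, sparse recovery, strong convergence, weak convergence.**

## I. Introduction

Recovering a signal from a few linear measurements is commonly modeled by basis pursuit [2]:

$$\min_{x\in\mathcal H}\|x\|_1,\quad\text{s.t. } Ax=b.\tag{1}$$

When the signal is known to be nonnegative, one also uses the model

$$\text{find } x\in\mathcal H,\quad\text{s.t. } x\ge0,\ Ax=b.\tag{2}$$

Here $\mathcal H=L^2(\Omega,\nu)$, and $Ax=(\langle\psi_1,x\rangle,\dots,\langle\psi_m,x\rangle)$ consists of $m<\infty$ measurements. The counting measure describes coefficient sequences. The Lebesgue measure describes signals and images before a resolution has been chosen.

Zhao et al. [1] proposed a distributed inertial proximal neurodynamic approach (DIProx-NA) for (1) over directed networks. They stated a weak convergence theorem in Hilbert space, based on Opial's lemma. Weak convergence does not make the mean square error tend to zero, although that error determines the peak signal-to-noise ratio used to assess reconstructions in [1]. It is therefore important to know whether the convergence is in fact strong.

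There are reasons to expect that it is. Daubechies et al. [3] proved norm convergence of iterative soft thresholding in sequence space, and Combettes and Pesquet [4] extended this to other penalties on an orthonormal basis. For (2), Bauschke and Borwein [5] proved in 1993 that alternating projections converge in norm when $m=1$, and conjectured the same for every finite $m$. Borwein et al. [6] returned to this question, also for the Douglas–Rachford method, and gave sufficient conditions. To our knowledge, the conjecture has remained open for every $m\ge2$.

For general convex problems, norm convergence can fail. Genel and Lindenstrauss [7] and Güler [8] gave early examples. Hundal [9] found a hyperplane and a cone for which alternating projections converge only weakly; see also [10]. Related examples now exist for Douglas–Rachford splitting [11], [12], for Cesàro means [13] and for FISTA [14]. These constructions design the convex set, function or operator for the purpose. In (1) and (2) the nonlinearity is fixed and acts pointwise, and only finitely many sensing functions can be chosen.

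The contributions of this article are as follows.

1) We prove that three measurements suffice to prevent norm convergence of any Fejér approach, in the sense of Definition 1 (Theorem 1). For (2), this holds in every infinite-dimensional $L^2$ space. For (1), it holds whenever $\nu$ has sets of arbitrarily small positive measure.
2) Under local parameter conditions, we prove weak convergence of DIProx-NA and determine exactly the measures $\nu$ for which its primal trajectories always converge in norm (Theorems 2 and 3).
3) For $m\le2$, we prove norm convergence of alternating projections, and of iterative soft thresholding with bounded sensing functions, whenever a solution exists (Theorem 4). Together with Theorem 1, this decides the conjecture of [5] in every codimension.

Section II collects preliminaries. Section III encodes a slowly rotating chain of vectors in three measurements, and Section IV proves the failure theorem. Section V treats DIProx-NA. Section VI treats two measurements, and Section VII concludes.

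*Notations:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Hilbert norms and inner products, $\rightharpoonup$ is weak convergence, and $A^*$ is the adjoint. We write $x_\pm=\max\{\pm x,0\}$. Inequalities between functions hold almost everywhere, and integrals of functions on $\Omega$ are taken with respect to $\nu$. Auxiliary symbols are local to Sections III–IV, to Section V and to Section VI.

## II. Preliminaries

### A. Function Space and Proximal Operators

The measure $\nu$ is $\sigma$-finite. Put

$$\nu_{\min}=\inf\{\nu(E):\nu(E)>0\}.$$

Thus $\nu_{\min}=1$ for $\ell^2$, and $\nu_{\min}=0$ for $L^2[0,1]$.

Let $\iota_+$ equal $0$ on $\{x\ge0\}$ and $+\infty$ elsewhere. Both (1) and (2) have the form

$$\min f(x),\quad\text{s.t. }Ax=b,\qquad f\in\{\|\cdot\|_1,\iota_+\}.\tag{3}$$

We denote the solution set by $S$ and the projection onto $V=\{x:Ax=b\}$ by $P_V$. The proximal operators are

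$$\mathbf{prox}_{\tau\|\cdot\|_1}(x)=\operatorname{sign}(x)(|x|-\tau)_+,\qquad \mathbf{prox}_{\tau\iota_+}(x)=x_+.$$

Both functions $f$ are positively homogeneous. Hence $s\in\partial f(x)$ if and only if $\langle s,x\rangle=f(x)$ and $\langle s,\cdot\rangle\le f$. For the $L_1$-norm, the last condition means $|s|\le1$.

### B. Certificates

A *certificate* is a vector $\bar y\in\mathbb R^m$ such that $q=A^*\bar y$ belongs to $\partial f(z)$ for every $z\in S$.

*Lemma 1:* If $S\ne\emptyset$, a certificate exists.

*Proof:* For $\iota_+$, take $\bar y=0$. For the $L_1$-norm, let $\varphi(c)=\inf\{\|x\|_1:Ax=c\}$. This convex function is finite on the finite-dimensional space $\operatorname{ran}A$, because $L^1\cap L^2$ is dense in $\mathcal H$. Any $\bar y\in\partial\varphi(b)$ is a certificate. ■

### C. Auxiliary Lemmas of Convergence

For $c\in\mathbb R^m$ and $\tau>0$ with $\tau\|A\|^2<2$, consider the forward-backward iteration

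$$x^{k+1}=\mathbf{prox}_{\tau f}\big(x^k-\tau A^*(Ax^k-c)\big).\tag{4}$$

For $f=\|\cdot\|_1$, this is iterative soft thresholding. For $f=\iota_+$, $c=b$, $AA^*=I$ and $\tau=1$, it is the method of alternating projections

$$x^{k+1}=(P_Vx^k)_+.\tag{5}$$

*Lemma 2:* Suppose that $F=f+\frac12\|A\cdot-c\|^2$ has a minimizer. Then the distance from $x^k$ to each minimizer is nonincreasing, and $x^k$ converges weakly to a minimizer. The gaps $\Phi_k=F(x^k)-\min F$ satisfy $\sum_{k\ge1}\Phi_k<\infty$ and $k\Phi_k\to0$.

*Proof:* The statements on $x^k$ are standard [15], as is the inequality

$$2\tau\big(F(x^{k+1})-F(x)\big)\le\|x^k-x\|^2-\|x^{k+1}-x\|^2+(\tau\|A\|^2-1)\|x^{k+1}-x^k\|^2.$$

With $x=x^k$, it shows that $\Phi_k$ is nonincreasing and that the squared steps are summable. With $x$ a minimizer, it then shows that $\Phi_k$ is summable. A nonincreasing summable sequence is $o(1/k)$. ■

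The Douglas–Rachford iteration is

$$x^k=\mathbf{prox}_{\tau f}(s^k),\qquad s^{k+1}=s^k+P_V(2x^k-s^k)-x^k.\tag{6}$$

The primal-dual hybrid gradient iteration [17], with $\tau,\sigma>0$ and $\tau\sigma\|A\|^2<1$, is

$$x^{k+1}=\mathbf{prox}_{\tau f}(x^k+\tau A^*y^k),\qquad y^{k+1}=y^k-\sigma\big(A(2x^{k+1}-x^k)-b\big).\tag{7}$$

*Lemma 3 [15], [16], [18], [19]:* Let $z\in S$, and let $\bar y$ be a certificate. In both (6) and (7), $x^k$ converges weakly to a point of $S$. In (6), $\|s^k-z-\tau q\|$ is nonincreasing and $s^{k+1}-s^k\to0$. In (7), the following quantity is nonincreasing:

$$\|x^k-z\|^2+2\tau\langle A(x^k-z),y^k-\bar y\rangle+\tfrac\tau\sigma\|y^k-\bar y\|^2.$$

## III. Problem Transformation

*Assumption 1:* Either $f=\|\cdot\|_1$ and $\nu_{\min}=0$, or $f=\iota_+$ and $\dim\mathcal H=\infty$.

We use a chain of unit vectors that turns slowly through an orthonormal sequence. This device is due to Hundal [9], [10]. The new step is to impose the geometry of the chain using only nonnegativity and finitely many equations.

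### A. The Chain

Choose pairwise disjoint sets of finite positive measure, called cells. Denote their $L^2$-normalized indicators by $e_0,e_1,\dots$ and $d_1,d_2,\dots$.

Put $N_n=2^{n+10}$ and $\theta_n=\pi/(2N_n)$ for $n\ge1$. Divide the indices $j\ge1$ into consecutive blocks of lengths $N_1,N_2,\dots$. If $j$ has position $i\in\{0,\dots,N_n-1\}$ in block $n$, set

$$\vartheta_j=\theta_n,\qquad v_j=\cos(i\theta_n)e_n+\sin(i\theta_n)e_{n+1},\qquad u_j=v_j+\vartheta_jd_j.$$

Then $u_j\ge0$, $u_j\rightharpoonup0$ and $\|u_j\|\to1$. Moreover,

$$\sum_j\vartheta_j^2=\pi^2/4096<0.00241.\tag{8}$$

When $f=\|\cdot\|_1$, we also require that the union $\Omega_0$ of the cells have finite measure and that

$$\omega_j:=\frac{\int u_j}{\int e_0}\le\vartheta_j^2.\tag{9}$$

This is possible because $\nu_{\min}=0$. Take sets $F_0,F_1,\dots$ of finite positive measure with $\nu(F_{i+1})\le\nu(F_i)/3$. The sets $F_i\setminus\bigcup_{l>i}F_l$ are disjoint, and each keeps at least half of the measure of $F_i$. Use the first one for $e_0$. Each other cell occurs in finitely many $u_j$, so (9) holds if the measures decrease fast enough.

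When $f=\iota_+$, we put $\omega_j=0$. In both cases, let $\hat u_j=u_j-\omega_je_0$. Note that $\|\hat u_j\|\le2$.

### B. Two Measurements Encode the Chain

For $n\ge1$, define the finite sum

$$\phi_n=e_n-\sum_j\vartheta_j^{-1}\langle v_j,e_n\rangle d_j.$$

It involves only $e_n$ and the $d_j$ of blocks $n-1$ and $n$. By construction, $\langle\phi_n,u_j\rangle=0$ for all $n$ and $j$. Choose $\sigma_n>0$ decreasing so fast that

$$\sum_{l>n}\sigma_l\|\phi_l\|\le\tfrac12\theta_n\sigma_n,\qquad\sum_n\sigma_n\|\phi_n\|_\infty<\infty.\tag{10}$$

Define two bounded sensing functions by

$$\psi_2=\sum_{n\text{ even}}\sigma_n\phi_n,\qquad\psi_3=\sum_{n\text{ odd}}\sigma_n\phi_n.$$

Let $\chi_j=d_j+e_n$ if $j$ is the last index of block $n$, and $\chi_j=d_j$ otherwise. Put

$$C_j=\{h\in\mathcal H:\ h\ge0,\ h\perp\psi_2,\psi_3,\chi_1,\dots,\chi_{j-1}\}.$$

Then $u_l\in C_j$ for all $l\ge j$. The step from $u_j$ to $u_{j+1}$ has length of order $\vartheta_j$. The next lemma shows that on $C_j$ it loses only a second-order amount.

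*Lemma 4:* Every $h\in C_j$ satisfies $\langle h,u_{j+1}-u_j\rangle\ge-3\vartheta_j^2\|h\|$.

*Proof:* Let $j$ have position $i$ in block $n$. Write $\theta=\theta_n$ and $c_l=\langle h,d_l\rangle/\vartheta_l\ge0$.

Since $h\ge0$ is orthogonal to $\chi_1,\dots,\chi_{j-1}$, we have $c_l=0$ for $l<j$ and $h\perp e_k$ for $1\le k<n$. Hence $h\perp\phi_k$ for $k<n$. The equations $h\perp\psi_2,\psi_3$ and (10) now give

$$|\langle h,\phi_k\rangle|\le\tfrac12\theta\|h\|,\qquad k=n,\ n+1.$$

Let $\Pi$ be the projection onto $\operatorname{span}\{e_n,e_{n+1}\}$. By the definition of $\phi_k$,

$$\Pi h=\sum_{l\ge j}c_l\Pi v_l+\zeta,\qquad\|\zeta\|\le\theta\|h\|,\tag{11}$$

and the sum has finitely many nonzero terms.

Put $v'=-\sin(i\theta)e_n+\cos(i\theta)e_{n+1}$. For $l\ge j$, both $\langle v_l,v'\rangle$ and $\langle v_l,v_j\rangle$ are nonnegative. Pairing (11) with $v'$ and with $v_j$ yields

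$$\langle h,v'\rangle\ge-\theta\|h\|,\qquad c_j\le(1+\theta)\|h\|\le\tfrac32\|h\|.$$

Finally,

$$u_{j+1}-u_j=(\sin\theta)v'-(1-\cos\theta)v_j+\vartheta_{j+1}d_{j+1}-\theta d_j.$$

The inner products of $h$ with these four terms are at least $-\theta^2\|h\|$, $-\frac12\theta^2\|h\|$, $0$ and $-\frac32\theta^2\|h\|$. ■

### C. The Third Measurement

The third measurement excludes cells from the support of the solutions. Let $\varepsilon=\sum_l\epsilon_l\chi_l$, where

$$\epsilon_l\ge0,\qquad\epsilon_l\big(\|\chi_l\|+\|\chi_l\|_\infty\big)\le2^{-l}.\tag{12}$$

For a constant $\kappa>0$, define

$$A_\varepsilon x=\kappa\big(\langle\psi_1,x\rangle,\langle\psi_2,x\rangle,\langle\psi_3,x\rangle\big),\qquad b=A_\varepsilon x^*,$$

with the following choices.

| $f$ | $\psi_1$ | $x^*$ | $\bar y$ |
|---|---|---|---|
| $L_1$-norm | $1_{\Omega_0}-\varepsilon$ | $e_0$ | $(1/\kappa,0,0)$ |
| $\iota_+$ | $e_0+\varepsilon$ | $0$ | $0$ |

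Neither $b$ nor $\bar y$ depends on $\varepsilon$. Pairing with $e_0,e_1,e_2$ shows that the three sensing functions are linearly independent. Given $a>0$, we fix $\kappa$ so that $\|A_\varepsilon\|\le a$ for all $\varepsilon$ satisfying (12).

*Lemma 5:* The point $x^*$ is a solution, and $\bar y$ is a certificate. Every solution is nonnegative and orthogonal to each $\chi_l$ with $\epsilon_l>0$. If $\epsilon_l>0$ exactly for $l<j$, then

$$S\subseteq C_j,\qquad\hat u_j,\hat u_{j+1}\in\ker A_\varepsilon,\qquad x^*+\vartheta_j^{-2}\hat u_j\in S.$$

*Proof:* For $\iota_+$, the claims follow from $b=0$, $\psi_1\ge0$ and $u_j,u_{j+1}\in C_j$.

For the $L_1$-norm, we have $0\le\psi_1\le1$. Every feasible $x$ therefore satisfies

$$\|x\|_1\ge\langle\psi_1,x\rangle=\|e_0\|_1.$$

Equality holds exactly when $x\ge0$ and $x$ vanishes on $\{\psi_1<1\}$. This describes $S$ and shows that $\bar y$ is a certificate.

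If $\epsilon_l>0$ exactly for $l<j$, then $\hat u_j$ and $\hat u_{j+1}$ are supported where $\psi_1=1$. They have zero integral and are orthogonal to $\psi_2,\psi_3$. Finally, $e_0+\vartheta_j^{-2}\hat u_j\ge0$ by (9). ■

## IV. Failure of Strong Convergence With Three Measurements

Fix $f$ and $a>0$. Let $\mathcal D_a$ be the set of triples $(A,b,\bar y)$ such that $A$ maps $\mathcal H$ onto $\mathbb R^3$, $\|A\|\le a$, $S\ne\emptyset$ and $\bar y$ is a certificate.

*Definition 1:* A *Fejér approach* assigns to each triple in $\mathcal D_a$ and each $x_{\rm in}\in\mathcal H$ an output $x(t)\in\mathcal H$ and auxiliary quantities $X(t)\in\mathcal H$ and $E(t)\ge0$. Time is discrete or continuous, $X(0)=x_{\rm in}$, $E(0)=0$, and the following hold.

1) For every $z\in S$, the function $\|X(t)-z\|^2+E(t)$ is nonincreasing.
2) The output converges weakly to a point of $S$, and $\operatorname{dist}(X(t)-x(t),\operatorname{ran}A^*)\to0$.
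3) $X(t)$ depends continuously on $A$ in operator norm, uniformly for bounded $t$.

In the examples, $E$ collects the energy of multipliers, velocities and disagreement between agents. The condition $E(0)=0$ is met by starting at rest, in consensus and with exact multipliers.

*Theorem 1:* Let Assumption 1 hold, and let finitely many Fejér approaches on $\mathcal D_a$ be given. There are a triple in $\mathcal D_a$ with bounded sensing functions and a bounded function $x_{\rm in}$ with $\operatorname{dist}(x_{\rm in},S)=1$ such that every output satisfies

$$\liminf_{t\to\infty}\operatorname{dist}(x(t),S)\ge0.97.\tag{13}$$

For $f=\iota_+$, one can take $b=\bar y=0$.

*Proof:* Use the problems of Section III and set $x_{\rm in}=x^*+e_1$. For every $\varepsilon$, property 1) gives

$$0\le\|X(t)-x^*\|^2+E(t)\le1.\tag{14}$$

We choose numbers $\epsilon_j>0$ and integers $0=t_0<t_1<\cdots$ inductively. Suppose that $\epsilon_1,\dots,\epsilon_{j-1}$ and $t_{j-1}$ have been chosen. Let $X_j$ be the trajectory of any one of the approaches for $\varepsilon^{(j)}=\sum_{l<j}\epsilon_l\chi_l$.

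*Step 1: The component along $\hat u_j$ is almost nondecreasing.* Apply property 1) to the solution $x^*+\vartheta_j^{-2}\hat u_j$. Expanding the square and using (14), we obtain

$$\langle X_j(t)-X_j(s),\hat u_j\rangle\ge-\tfrac12\vartheta_j^2,\qquad s\le t.\tag{15}$$

*Step 2: This component passes to $\hat u_{j+1}$.* Let $z\in S\subseteq C_j$ be the weak limit of the output. By property 2), the projection of $X_j(t)-x^*$ onto $\ker A_{\varepsilon^{(j)}}$ converges weakly to $z-x^*$. Hence $\|z-x^*\|\le1$ and $\|z\|\le2$. By Lemmas 4 and 5,

$$\lim_{t\to\infty}\langle X_j(t),\hat u_{j+1}-\hat u_j\rangle=\langle z,\hat u_{j+1}-\hat u_j\rangle\ge-6\vartheta_j^2-2\omega_{j+1}\ge-8\vartheta_j^2.$$

Choose $t_j>t_{j-1}$ such that, for all the given approaches,

$$\langle X_j(t_j),\hat u_{j+1}-\hat u_j\rangle\ge-9\vartheta_j^2.\tag{16}$$

*Step 3: Later choices barely affect the past.* By property 3), there is $\delta_j>0$ such that $\|\varepsilon-\varepsilon^{(j)}\|\le\delta_j$ implies

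$$\sup_{t\le t_j}\|X(t)-X_j(t)\|\le\tfrac14\vartheta_j^2\tag{17}$$

for all the approaches, where $X$ is the trajectory for $\varepsilon$. Choose $\epsilon_j>0$ satisfying (12) and $\epsilon_j\|\chi_j\|\le2^{-j}\min_{l\le j}\delta_l$. This completes the induction.

*Step 4: The final problem.* Let $\varepsilon=\sum_l\epsilon_l\chi_l$. Then (17) holds for every $j$. Together with (15) and (16), it gives

$$\langle X(t)-X(t_{j-1}),\hat u_j\rangle\ge-2\vartheta_j^2,\qquad t_{j-1}\le t\le t_j,$$

$$\langle X(t_j),\hat u_{j+1}-\hat u_j\rangle\ge-10\vartheta_j^2.$$

Also $\langle X(0),\hat u_1\rangle\ge1-\vartheta_1^2$. Adding these inequalities and using (8), we get

$$\langle X(t),\hat u_j\rangle\ge1-\vartheta_1^2-12\sum_l\vartheta_l^2>0.97,\qquad t_{j-1}\le t\le t_j.$$

For large $t$, the difference $X(t)-x(t)$ is bounded and approaches a three-dimensional space. Since $u_j\rightharpoonup0$ and $\omega_j\to0$, it follows that $\langle x(t),u_j\rangle\ge0.97-o(1)$ on $[t_{j-1},t_j]$.

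By Lemma 5, every solution of the final problem is orthogonal to every $u_j$. As $\|u_j\|\to1$, this proves (13). Every solution is also orthogonal to $e_1$, and $x^*\in S$, so $\operatorname{dist}(x_{\rm in},S)=1$. ■

*Corollary 1:* Let Assumption 1 hold, and fix the step sizes. There is one problem with three bounded sensing functions on which (4) with $c=b+\bar y$, (6) and (7) all converge weakly but not in norm, from suitable initial points. For $f=\iota_+$, the same holds for (5), with $V$ a linear subspace of codimension three.

*Proof:* Choose $a$ small enough for the step size conditions. We check Definition 1.

For $c=b+\bar y$, every point of $S$ satisfies the optimality condition for $F$. All minimizers of $F$ have the same image under $A$, by strict convexity of the squared norm. Thus the minimizers form exactly $S$. For (4) and (5), take $X=x^k$ and $E=0$, and use Lemma 2.

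For (6), start at $s^0=x_{\rm in}+\tau q$ and take $X=s^k-\tau q$ and $E=0$. The projection step gives $s^{k+1}-x^k\in\operatorname{ran}A^*$. Lemma 3 then gives properties 1) and 2).

For (7), start at $(x_{\rm in},\bar y)$ and take

$$X=x^k+\tau A^*(y^k-\bar y),\qquad E=\tfrac\tau\sigma\|y^k-\bar y\|^2-\tau^2\|A^*(y^k-\bar y)\|^2.$$

Lemma 3 again gives properties 1) and 2).

Property 3) holds because proximal operators are continuous, and $P_Vx=x-A^*(AA^*)^{-1}(Ax-b)$ is continuous in $x$ and in surjective $A$. ■

*Remark 1:* In the $L_1$ case, $\int u_j\to0$ and $\langle x(t),u_j\rangle\le\|x(t)\|_\infty\int u_j$. Hence $\|x(t)\|_\infty\to\infty$, although the data and the initial point are bounded. The error forms ever narrower and higher spikes that keep almost all of its energy.

## V. Distributed Inertial Proximal Neurodynamic Approach Under Directed Graphs

The rows of $(A,b)$ are divided among $p$ agents. Agent $i$ holds a possibly empty block $(A_i,b_i)$. For a digraph with weights $a_{ij}\ge0$, the Laplacian acts on $\mathcal H^p$ by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. With $\theta_i=\gamma_i$ and $\alpha_i=1$ in the notation of [1], DIProx-NA is

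$$\begin{cases}\ddot x_i+\gamma_i\dot x_i=\gamma_i(\xi_i-x_i),\\ \ddot\lambda_i+\gamma_i\dot\lambda_i=\gamma_i(A_ix_i-b_i),\\ \ddot\mu_i+\gamma_i\dot\mu_i=\gamma_i(Lx)_i,\end{cases}\tag{18}$$

where

$$\xi_i=\mathbf{prox}_f\big(x_i-(Lx)_i-\beta_iA_i^*(A_ix_i-b_i)-A_i^*\lambda_i-(L^*\mu)_i\big).$$

*Assumption 2:* The digraph is strongly connected and weight-balanced, and every agent satisfies

$$\gamma_i\ge7,\qquad\beta_i\ge4,\qquad\beta_i\|A_i\|^2\le\tfrac14,\qquad\textstyle\sum_ja_{ij}\le\tfrac18.$$

*Remark 2:* We prove weak convergence independently, because [1, Lemma 8] applies the Baillon–Haddad theorem to an operator that is not a gradient. The map $T$ in that lemma need not be nonexpansive. Take one agent in $\mathbb R^n$, $b=0$, a small $\lambda$, and $x=A^*\lambda\ne0$. Then $T(0,0)=0$, while $T(x,\lambda)=(0,\lambda+Ax)$ has larger norm than $(x,\lambda)$. Our energy uses a primal-dual cross term, as in [18].

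*Theorem 2:* Let Assumption 2 hold and $S\ne\emptyset$. From every initial state, (18) has a unique global trajectory, and all $x_i(t)$ converge weakly to the same point of $S$.

*Proof:* The vector field is globally Lipschitz, which gives existence and uniqueness. Put

$$y=(\lambda,\mu),\qquad Kx=\big((A_ix_i)_i,\,Lx\big),\qquad(Bx)_i=(Lx)_i+\beta_iA_i^*A_ix_i.$$

Let $\Gamma$ multiply the components of agent $i$ by $\gamma_i$, and set $v=\Gamma^{-1}\dot x$ and $w=\Gamma^{-1}\dot y$.

*Equilibria.* Take a certificate and put $\lambda^*=-p\bar y$. The vectors $pA_i^*\bar y_i-q$ sum to zero. They therefore equal $(L^*\mu^*)_i$ for some $\mu^*$, which we take of minimal norm. With $y^*=(\lambda^*,\mu^*)$, we have $-(K^*y^*)_i=q$. Thus $(1\otimes z,y^*)$ is an equilibrium for every $z\in S$.

Conversely, an equilibrium has $x=1\otimes z$, $Az=b$ and $-(K^*y)_i\in\partial f(z)$. Averaging over $i$ gives $-A^*\lambda/p\in\partial f(z)$, so $z\in S$.

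*Energy estimate.* In this paragraph, $x,y,v,w,\xi$ denote differences between two trajectories. Put $\rho=x-\xi$, $r=Kx$ and $g=\rho-Bx-K^*y$. Then $g$ is a difference of subgradients, so $\langle g,\xi\rangle\ge0$. Equations (18) give $\dot x+\dot v=-\rho$ and $\dot y+\dot w=r$. Define

$$W=\tfrac12\big(\|x+v\|^2+\|y+w\|^2+\|v\|^2+\|w\|^2\big)+\langle y+w,K(x+v)\rangle.$$

Differentiation yields

$$\begin{aligned}\dot W+\langle g,\xi\rangle={}&-\|\rho\|^2-\langle Bx,x\rangle+\langle Bx,\rho\rangle+\|r\|^2\\&-\langle v,\Gamma v\rangle-\langle w,\Gamma w\rangle-\langle\rho,2v+K^*w\rangle+\langle r,2w+Kv\rangle.\end{aligned}$$

Weight balance gives $\langle Lx,x\rangle=\frac12\sum_{i,j}a_{ij}\|x_i-x_j\|^2$. By the Cauchy–Schwarz inequality, $\|Lx\|^2\le\frac14\langle Lx,x\rangle$. Assumption 2 then implies

$$\|K\|\le\tfrac12,\qquad\|r\|^2\le\tfrac14\langle Bx,x\rangle,\qquad\|Bx\|^2\le\tfrac12\langle Bx,x\rangle.$$

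The first line on the right of the identity is therefore at most $-\frac12\|(\rho,r)\|^2$. Its last two terms are at most

$$\tfrac52\|(\rho,r)\|\,\|(v,w)\|\le\tfrac14\|(\rho,r)\|^2+\tfrac{25}4\|(v,w)\|^2.$$

Since $\gamma_i\ge7$, we conclude that

$$\dot W\le-\tfrac14\big(\|\rho\|^2+\|r\|^2+\|v\|^2+\|w\|^2\big).\tag{19}$$

*Convergence.* Since $\|K\|\le\frac12$, $\sqrt W$ is an equivalent Hilbert norm on the state space. By (19), the negative of the vector field is monotone for this norm. It is continuous, hence maximal monotone.

Compare a trajectory with an equilibrium. The trajectory is bounded, and $\rho,r,v,w$ are square integrable and uniformly continuous. They therefore tend to zero, and so does the vector field along the trajectory. The graph of a maximal monotone operator is sequentially closed in the weak-strong topology, so every weak cluster point is an equilibrium. The distance to each equilibrium converges by (19). Opial's lemma [15] now gives weak convergence to an equilibrium. ■

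*Theorem 3:* Let $f=\|\cdot\|_1$, and fix a digraph and parameters $\gamma_i,\beta_i$ as in Assumption 2.

1) If $\nu_{\min}>0$, then for every solvable problem satisfying Assumption 2 and every initial state, all $x_i(t)$ converge in norm.
2) If $\nu_{\min}=0$, then for any assignment of three rows to the agents, there is a solvable problem with three bounded sensing functions, satisfying Assumption 2, for which a nonempty open set of initial states gives
$$\liminf_{t\to\infty}\operatorname{dist}(x_i(t),S)\ge0.9,\qquad i=1,\dots,p.$$

*Proof:* 1) Let $z$ be the weak limit, and compare the trajectory with $(1\otimes z,y^*)$. In the difference notation above,

$$\langle g,\xi\rangle=\langle\rho-Bx,\xi\rangle-\langle y,r-K\rho\rangle\to0,$$

because $\rho,r\to0$ and $\|Bx\|=O(\|r\|)$. In the original variables, this says that $\sum_i\langle s_i-q,\xi_i-z\rangle\to0$ for some $s_i\in\partial f(\xi_i)$. Each term is at least

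$$\|\xi_i\|_1-\langle q,\xi_i\rangle\ge\tfrac12\int_{\{|q|\le1/2\}}|\xi_i|.$$

Since $\|h\|\le\nu_{\min}^{-1/2}\|h\|_1$ for all $h$, the restriction of $\xi_i$ to $\{|q|\le\frac12\}$ tends to zero in norm. The complement of this set has finite measure, so its $L^2$ space is finite-dimensional, and weak convergence is strong there. Thus $\xi_i$ converges in norm, and so does $x_i$.

2) Start with $x_i(0)=x_{\rm in}$, $y(0)=y^*$ and zero velocities. In the original variables, put

$$Y=y+w-y^*,\qquad U=x+v+K^*Y,\qquad X=\frac1p\sum_iU_i.$$

The energy relative to $(1\otimes z,y^*)$ satisfies $2W/p=\|X-z\|^2+E$, where

$$pE=\|U-1\otimes X\|^2+\|Y\|^2-\|K^*Y\|^2+\|v\|^2+\|w\|^2\ge0.$$

Here $E$ does not depend on $z$, $E(0)=0$ and $X(0)=x_{\rm in}$. Property 1) of Definition 1 follows from (19). Property 2) follows from Theorem 2, because $v\to0$, $Lx\to0$, and the components of every vector in $\operatorname{ran}L^*$ sum to zero. Property 3) follows from Gronwall's inequality.

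Each output $x_i$ thus defines a Fejér approach on $\mathcal D_a$ with $a=(4\max_i\beta_i)^{-1/2}$. Theorem 1 gives the bound $0.97$ for this initial state. By (19), trajectories that start close together stay close, so the bound $0.9$ holds on a neighborhood. ■

## VI. Strong Convergence With Two Measurements

At each point of $\Omega$, the iteration (5) is a sum of increments reflected at zero, as in Lindley's queueing recursion [20]. With two measurements, the relevant increments reduce to one scalar path $w_k$ and a nonnegative drain $G_k$. The next lemma shows that such a process cannot keep its energy while converging weakly to zero.

*Lemma 6:* Let $x^k\ge0$ in $L^2$, with $x^k\rightharpoonup0$ and $\|x^k\|^2\to e$. Let $\psi,D\in L^2$ with $D\ge0$, and let $0\le G_0\le G_1\le\cdots$ be finite measurable functions. Let $(w_k)$ be a real sequence with bounded increments, and put

$$R_k=\max_{i\le k}w_i-\min_{i\le k}w_i,\qquad h^k=\max_{i\le k}\,(w_i-w_k)\psi.$$

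Suppose that

1) $h^k-D-G_k\le x^k\le h^k+D$;
2) $\int x^kG_k\to0$ and $\sum_k\int x^k(G_{k+1}-G_k)<\infty$;
3) $R_k\langle\psi,x^k\rangle\to0$.

Then $e=0$.

*Proof:* Suppose that $e>0$. If $R_k$ were bounded, all $x^k$ would lie below one function $D'\in L^2$, and $\|x^k\|^2\le\langle x^k,D'\rangle\to0$. Hence $R_k\to\infty$. Replacing $(w,\psi)$ by $(-w,-\psi)$ if necessary, assume that $w$ is unbounded above.

Write $P_k=\max_{i\le k}w_i-w_k$ and $Q_k=R_k-P_k$. Then $h^k=P_k\psi_++Q_k\psi_-$. By 1) and 2),

$$\max_{s\le t}\int x^t|x^s-h^s|\le\eta_t:=\int x^t(D+G_t)\to0.\tag{20}$$

Put $M_t=\langle x^t,\psi_+\rangle$. By 3), $R_t\langle x^t,\psi_-\rangle=R_tM_t+o(1)$. Therefore, uniformly in $s\le t$,

$$\langle x^t,x^s\rangle=M_tR_s+o(1).\tag{21}$$

In particular, $M_tR_t\to e$ and $R_t\langle x^t,|\psi|\rangle\to2e$.

Now let $t\to\infty$ through indices with $P_t=0$, and put $\Delta=\max_{k\le t}P_k$. On $\{\psi>0\}$ we have $h^t=0$, so (20) gives $\int_{\{\psi>0\}}(x^t)^2\le\eta_t$. For $k\le t$, it follows that

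$$M_tP_k=\int_{\{\psi>0\}}x^th^k\le\eta_t+\sqrt{\eta_t}\,\|x^k\|.$$

Since $M_tR_t\to e>0$, we obtain $\Delta=o(R_t)$.

Let $s$ be the first index with $R_s\ge R_t/2$. Then $s\to\infty$ and $R_s/R_t\to\frac12$. Hence

$$\langle x^s,x^t\rangle\to e/2,\qquad\Delta\langle x^s,|\psi|\rangle\to0.\tag{22}$$

For $s\le k\le t$, we have $P_s\le\Delta$ and $Q_k\ge Q_s-P_k$. Thus $h^k\ge h^s-\Delta|\psi|$. By 1),

$$x^k\ge\big(u-(G_k-G_s)\big)_+,\qquad u:=(x^s-2D-\Delta|\psi|-G_s)_+.$$

We have $u\le x^s$ and $u^2\ge(x^s)^2-2x^s(2D+\Delta|\psi|+G_s)$. So (20) and (22) give $\|u\|^2\to e$.

A left Riemann sum of a nonincreasing function is at least its integral. Therefore, pointwise,

$$\begin{aligned}\sum_{k=s}^{t-1}x^k(G_{k+1}-G_k)&\ge\int_0^{G_t-G_s}(u-\gamma)_+\,d\gamma\\&=\tfrac12\big(u^2-(u-G_t+G_s)_+^2\big)\ge\tfrac12(u^2-x^sx^t).\end{aligned}$$

Integrate over $\Omega$. The left side tends to zero by 2), while the right side tends to $e/4$. This is a contradiction. ■

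*Theorem 4:* Let $m\le2$ and $\tau\|A\|^2<2$. The iteration (4) converges in norm from every initial point in each of the following cases.

1) $f=\iota_+$, $c=b$, and (2) is feasible.
2) $f=\|\cdot\|_1$, the sensing functions belong to $L^2\cap L^\infty$, and $F$ has a minimizer.

*Proof:* Adding a zero row if necessary, assume that $m=2$. By Lemma 2, $x^k\rightharpoonup z$ for a minimizer $z$, and $\|x^k-z\|^2$ has a limit $e$. We must show that $e=0$. Put

$$q=A^*(c-Az)\in\partial f(z),\qquad y_k=\tau\sum_{l<k}A(z-x^l),\qquad a_k=A^*(y_{k+1}-y_k).$$

Then $x^{k+1}=\mathbf{prox}_{\tau f}(x^k+\tau q+a_k)$, and

$$\Phi_k=f(x^k)-\langle q,x^k\rangle+\tfrac12\|A(x^k-z)\|^2.\tag{23}$$

*Step 1: Pointwise bounds.* Discard finitely many iterates so that $\Phi_0<\infty$ and, in case 2), $\|a_k\|_\infty\le\tau$ for all $k$.

In case 1), we have $q=0$ and $x^k\ge0$, and we set $g=0$. In case 2), multiply all functions by $-1$ on $\{q<0\}$. This isometry commutes with soft thresholding, so we may assume that $0\le q\le1$ and $z\ge0$. Set $g=\tau(1-q)$.

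In both cases, the proximal formulas give

$$x^k+a_k-g\le x^{k+1}\le(x^k+a_k-g)_+,\qquad x^{k+1}_-\le x^k_-.\tag{24}$$

By (23),

$$\|x^k_-\|_1\le\Phi_k,\qquad\int gx^k_+\le\tau\Phi_k,\qquad\|A(x^k-z)\|^2\le2\Phi_k.\tag{25}$$

Thus $x^k_-\to0$ in $L^2$ by dominated convergence. Iterating (24) gives

$$H^k-|x^0|-kg\le x^k_+\le H^k+|x^0|,\qquad H^k:=\max_{i\le k}A^*(y_k-y_i).\tag{26}$$

*Step 2: Convergence on $Z=\{z>0\}$.* Let $\ell^k=x^k-x^0-A^*y_k$. On $Z$ we have $g=0$, so there $\ell^k$ is nonnegative and nondecreasing in $k$. Moreover, $\ell^{k+1}-\ell^k=\tau(q-s)$ for some $s\in\partial f(x^{k+1})$. Since $\langle s-q,x^{k+1}\rangle\ge0$,

$$\begin{aligned}\langle\ell^{k+1}-\ell^k,z\rangle&\le\tau\langle s-q,x^{k+1}-z\rangle\\&=\langle x^k-x^{k+1}+a_k,\,x^{k+1}-z\rangle\\&\le\tfrac12\|x^k-z\|^2-\tfrac12\|x^{k+1}-z\|^2+\tau(\Phi_k+\Phi_{k+1}).\end{aligned}$$

Hence $\langle\ell^k,z\rangle$ is bounded, and so is $\int|A^*y_k|z$. The map $h\mapsto\int|h|z$ is a norm on the finite-dimensional space $1_Z\operatorname{ran}A^*$. Therefore $1_ZA^*y_k$ is bounded in $L^2$.

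It follows that the monotone sequence $1_Z\ell^k$ is bounded in $L^2$, and thus converges. So $1_Zx^k$ is relatively compact and tends to $z$ in norm.

Put $\tilde x^k=1_{Z^c}x^k_+$. We have shown that $\tilde x^k\rightharpoonup0$ and $\|\tilde x^k\|^2\to e$. If all $\tilde x^k$ lie below one function in $L^2$, then $e=0$. By (26), this happens when $(y_k)$ is bounded. By (24), it also happens in case 2) when $q=0$. We exclude these situations from now on.

*Step 3: Reduction to Lemma 6.* Let $\mathcal N=\{y\in\mathbb R^2:1_ZA^*y=0\}$. Since $(y_k)$ is unbounded and $1_ZA^*y_k$ is bounded, $\mathcal N\ne\{0\}$. For fixed $y\in\mathcal N$, (25) gives

$$\langle A^*y,\tilde x^k\rangle=\langle y,A(x^k-z)\rangle+\langle A^*y,x^k_-\rangle=O(\sqrt{\Phi_k}).\tag{27}$$

The term containing $x^k_-$ is zero in case 1) and $O(\Phi_k)$ in case 2).

We now choose an orthonormal basis $d,d'$ of $\mathbb R^2$ with $d\in\mathcal N$, together with numbers $c_k$. We write $\alpha=A^*d'$.

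If $\mathcal N$ is a line, then $\langle d',y_k\rangle$ is bounded. Put $c_k=0$.

If $\mathcal N=\mathbb R^2$, choose $d'$ so that $\alpha\ge0$. In case 2), take $d'$ in the direction of $c-Az$, so that $\alpha$ is a positive multiple of $q$. In case 1), (26) shows that $(A^*y_k)_+$ is bounded in $L^2$. We can then take $-d'$ to be a limit of $y_k/\|y_k\|$ along a subsequence with $\|y_k\|\to\infty$. In either case, put $c_k=\tau\sum_{l<k}\langle\alpha,\tilde x^l\rangle$.

For both possibilities for $\mathcal N$, the functions $c_k\alpha$ are nonnegative and nondecreasing in $k$. By (27) and the summability of $\Phi_k$, we also have $-\langle d',y_k\rangle=c_k+O(1)$.

Apply Lemma 6 on $Z^c$ to $\tilde x^k$, with

$$\psi=A^*d,\qquad w_k=-\langle d,y_k\rangle,\qquad G_k=kg+c_k\alpha,\qquad D=|x^0|+C|\alpha|.$$

For a large constant $C$, condition 1) follows from (26). Both $R_k$ and $c_k$ are $O(\sum_{l<k}\sqrt{\Phi_l})=O(\sqrt k)$. By (25) and (27),

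$$\int\tilde x^kG_k+R_k|\langle\psi,\tilde x^k\rangle|=O\big(k\Phi_k+\sqrt{k\Phi_k}\big),\qquad\int\tilde x^k(G_{k+1}-G_k)=O(\Phi_k).$$

Conditions 2) and 3) now follow from Lemma 2. Hence $e=0$. ■

*Corollary 2:* Fix $m\ge1$.

1) Let $\dim\mathcal H=\infty$. Alternating projections (5) converge in norm from every initial point, for every closed affine subspace of codimension $m$ that meets the nonnegative cone, if and only if $m\le2$.
2) Let $\nu_{\min}=0$. Iterative soft thresholding with $\tau\|A\|^2<2$ converges in norm from every initial point, for every problem with $m$ bounded sensing functions that has a minimizer, if and only if $m\le2$.

*Proof:* Theorem 4 covers $m\le2$, and Corollary 1 covers $m=3$. For $m>3$, reserve $m-3$ further disjoint sets of finite positive measure outside the cells of Section III. Add small multiples of their indicators as sensing functions, with zero data. The iterates of the example are unchanged. ■

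## VII. Conclusion

For $L_1$-minimization and nonnegative recovery in $L^2[0,1]$, weak convergence of a Fejér approach cannot in general be improved to norm convergence, even with three measurements. The number three is exact for alternating projections and for iterative soft thresholding with bounded sensing functions. Under Assumption 2, DIProx-NA converges in norm on all solvable $L_1$ problems with finitely many measurements exactly when $\nu_{\min}>0$.

The counterexamples depend on the approaches under consideration and use specially chosen initial points. We have not decided whether failure can occur from the zero initial state. We have also not decided whether two measurements guarantee norm convergence of the primal-dual approaches (6), (7) and (18).
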